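# Equivalent Kernels and Valid Inference for Hermite Series Regression with Unbounded Covariates and Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study least squares in a partially linear additive model with pairwise interactions, where the covariates are unbounded and the unknown functions are expanded in $K$ Hermite functions per coordinate. Series asymptotics normally rest on convergence of the sample Gram matrix. We show that this fails for Gaussian and other light-tailed designs whenever $K$ grows like a power of $n$, and we develop a theory that does without it. For every such power that leaves fewer regressors than observations, least squares is asymptotically a kernel estimator. The kernel is an ideal low-pass filter whose width and shape are set by the tails of the design. This yields the exact variance, asymptotic normality of the Eicker–White $t$-statistic, and the optimal convergence rate on compact sets. The usual population variance formula is too small by a diverging factor. With one covariate, normality holds without any tail condition.

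## 1 Introduction

Series regression is popular because it reduces a nonparametric problem to ordinary least squares. Its distribution theory is well developed for covariates with compact support. Many economic variables have no natural bounds, however, and Hermite functions are then a standard choice of basis.

Dong, Ge, Li and Su (2026), henceforth DGLS, use this basis for the linear, nonlinear and interactive effects of firm characteristics on returns. The oracle property they seek for their Specification LASSO is that it behaves like least squares on the true specification. This raises a prior question: how does that least squares estimator behave?

DGLS answer it by assuming that the Gram matrix $\boldsymbol V_{11}$ of the relevant regressors has eigenvalues bounded away from zero (their Assumption 2(c)). No design has this property when $K\to\infty$. The Hermite functions satisfy $\sup|\phi_k|=O(k^{-1/12})$, so a diagonal entry of $\boldsymbol V_{11}$ tends to zero. A change of basis does not help, because, as we show, the sample and population norms are not equivalent on the series space.

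In this paper, we find the actual behaviour of the estimator. The Hermite function of order $K$ oscillates over a range of order $\sqrt K$, whereas a Gaussian sample covers a range of order $\sqrt{\log n}$. Least squares can fit the few extreme observations individually. It spends almost all of its degrees of freedom on the region where observations are denser than parameters, and the size and shape of that region determine the variance at every fixed point.

**Example 1.1.** Take one $N(0,1)$ covariate with density $f$, error variance $\sigma^2$, and $K=n^\nu$ with $0<\nu<1$. By the classical asymptotics of Hermite polynomials, the population Gram matrix of $\phi_0,\dots,\phi_{K-1}$ gives the first variance below for the fitted value at $x$. Theorem 4.1 shows that the true conditional variance is asymptotic to the second:
$$
\frac{\sigma^2}{nf(x)}\cdot\frac{\sqrt{3K}}{\pi},\qquad\qquad \frac{\sigma^2}{nf(x)}\cdot\frac{K}{\pi\sqrt{2\log(n/K)}} .
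$$

**Literature Review**

Andrews (1991) proves normality of series estimators under high-level conditions on the sample design. Newey (1997), Belloni et al. (2015) and Chen and Christensen (2015) give primitive conditions, and Hansen (2015) allows unbounded regressors. These four papers proceed through convergence of the normalized Gram matrix. For linear coefficients, Cattaneo, Jansson and Newey (2018) avoid that step, and our short treatment of those coefficients follows their partialling-out approach.

A second literature studies stability. Cohen, Davenport and Leviatan (2013) give sufficient conditions, and Xu and Zhang (2024) show that polynomial least squares becomes exponentially ill-conditioned beyond them. Tang and Zhou (2014) document instability on unbounded domains. Comte and Genon-Catalot (2020) show that the inverse Hermite Gram matrix is unbounded, and restrict $K$ accordingly. Our results concern the unstable regime.

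Our tools come from orthogonal polynomials. Localization by rapidly decreasing polynomials goes back to Máté, Nevai and Totik (1991), and the use of band-limited limit functions to Lubinsky (2008). Kroó and Lubinsky (2013) and Huang (2026) study multivariate kernel limits for a fixed measure. Rakhmanov (1996) and Baik et al. (2007) describe how polynomials exploit regions where deterministic nodes on the line are sparse. Eichinger, Lukić and Simanek (2021) obtain the sine kernel from a purely local condition, and our Lemma A.7 is a version of their theorem for varying measures. Our main theorem differs from this work in that the measure is random and discrete, its support expands, and the space is a sum of tensor products.

We make three contributions. First, we derive the equivalent kernel and exact variance for linear, nonlinear and interactive effects. Second, we prove that ordinary robust $t$-statistics are valid. To our knowledge, these are the first such results for untrimmed Hermite or power series with Gaussian covariates and polynomially growing $K$. Third, we show that the population normalization and the raw component estimates are not usable.

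Section 2 sets out the model and Section 3 the estimator. Section 4 states the results, and Section 5 concludes. The appendices contain the proofs.

## 2 Model Setup

### 2.1 Additive Model with Interactions

We observe $Y_i=h(X_i)+e_i$ for $i=1,\dots,n$, where $X_i\in\mathbb R^Q$, $Q$ is fixed, and
$$
h(y)=\theta+\sum_{l\in\boldsymbol L}\alpha_ly_l+\sum_{r\in\boldsymbol R}m_r(y_r)+\sum_{(a,b)\in\boldsymbol S}m_{ab}(y_a,y_b).
$$
We call the sets $u=\{r\}$ and $u=\{a,b\}$ *blocks*. Blocks may overlap. Let $\bar d\in\{1,2\}$ be the largest block size, $\boldsymbol N$ the union of the blocks, and $\boldsymbol L_0=\boldsymbol L\setminus\boldsymbol N$.

### 2.2 Parameterization

Let $\mathcal P_k$ denote the univariate polynomials of degree less than $k$, and let $w(y)=e^{-y^2/2}$. The first $K$ Hermite functions span $\mathcal H_K=w\mathcal P_K$. The Hermite and power series spaces are
$$
\mathcal V=\operatorname{span}\{1,y_l:l\in\boldsymbol L\}+\sum_u\mathcal H_K^{\otimes u},\qquad
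\mathcal A_k=\operatorname{span}\{1,y_l:l\in\boldsymbol L\}+\sum_u\mathcal P_k^{\otimes u}.
$$
Here $\otimes u$ denotes the tensor product over the coordinates in $u$. The space $\mathcal V$ is spanned by the intercept and the relevant regressors of DGLS.

### 2.3 Parameters of Interest

**Definition 2.1.** A *point contrast* is a finite sum $\ell(g)=\sum_sa_sg(x^s)$ with fixed weights and points. For a block $u$ and $z\in\mathbb R^u$, put $\ell_u(z)=\sum_{s:\,x^s_u=z}a_s$. The *order* $d$ of $\ell$ is the largest size of a block with $\ell_u\not\equiv0$. We call $(u,z)$ an *active site* if $|u|=d$ and $\ell_u(z)\ne0$. If every $\ell_u$ vanishes, then $d=0$ and $\ell(h)=\boldsymbol c^\top\alpha_{\boldsymbol L_0}$, and we require $\boldsymbol c\neq0$.

The level $h(x)$ has order $\bar d$. A double difference of $m_{ab}$ has order 2. A difference in a nonlinear variable that belongs to no pair has order 1. A coefficient $\alpha_l$ with $l\in\boldsymbol L_0$ has order 0.

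## 3 Estimation

Write $\langle g,g'\rangle_n=n^{-1}\sum_ig(X_i)g'(X_i)$, with norm $\|\cdot\|_n$. Let $\widehat h$ be the least squares fit over $\mathcal V$, without trimming, weighting or penalty. Let $k_\ell\in\mathcal V$ satisfy $\langle k_\ell,g\rangle_n=\ell(g)$ for all $g\in\mathcal V$. Then
$$
\ell(\widehat h)=\frac1n\sum_ik_\ell(X_i)Y_i,\qquad \|k_\ell\|_n^2=\sup_{g\in\mathcal V}\frac{\ell(g)^2}{\|g\|_n^2}.\tag{1}
$$
The regressors are analytic and linearly independent. Hence $k_\ell$ is almost surely well defined when $X$ has a density and $\dim\mathcal V\le n$.

Under homoskedasticity, the conditional variance of $\ell(\widehat h)$ is $\sigma^2\|k_\ell\|_n^2/n$. The population analogue of $\|k_\ell\|_n^2$ and the Eicker–White variance estimate are
$$
\Omega(\ell)=\sup_{g\in\mathcal V}\frac{\ell(g)^2}{Eg(X)^2},\qquad
\widehat s_\ell^{\,2}=\frac1{n^2}\sum_ik_\ell(X_i)^2\big(Y_i-\widehat h(X_i)\big)^2 .
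$$
In matrix notation, $\Omega(\ell)$ has the form $\boldsymbol G\boldsymbol V_{11}^{-1}\boldsymbol G^\top$ used by DGLS.

## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 1.** The observations are i.i.d., $E(e_i|X_i)=0$, $E(e_i^2|X_i)$ is bounded away from zero, and $E(|e_i|^{q}|X_i)$ is bounded for some $q>2$.

**Assumption 2.** The law $P$ of $X$ has a continuous positive density $f$ on $\mathbb R^Q$, and $-\log f(y)/\|y\|_D^\gamma\to1$ as $|y|\to\infty$. Here $\gamma>0$, $D$ is a compact convex set with $0$ in its interior, and $\|y\|_D=\inf\{t>0:y\in tD\}$.

We write $f_u$ for the density of $X_u$ and $D_u$ for the projection of $D$ on the coordinates in $u$.

**Assumption 3.** $\log K/\log n\to\nu\in(0,1/\bar d)$.

***Remark.*** Assumption 2 covers every nondegenerate Gaussian law, with $\gamma=2$ and $D=\{y:y^\top\Sigma^{-1}y\le2\}$. It also covers invertible linear transforms of independent Laplace or logistic variables. Since $\dim\mathcal V\asymp K^{\bar d}$, the upper limit for $\nu$ cannot be raised.

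**Assumption 4.** (a) If $d=1$ and $\bar d=2$, put $\vartheta=\{(1-2\nu)/(1-\nu)\}^{1/\gamma}$. For each active site $(\{j\},z)$ and each $t\in D_j$, there is $y\in D$ with $y_j=t$ and $y_{-j}\in\vartheta D_{-j}$. (b) If $d=0$, then $E(X_{\boldsymbol L_0}|X_{\boldsymbol N})$ is affine.

***Remark.*** This assumption is void when $d=\bar d$. For Gaussian designs, (b) always holds. Part (a) holds if the $R^2$ of $X_j$ on the other covariates is at most $(1-2\nu)/(1-\nu)$, as one sees by taking $y$ proportional to the $j$th column of $\Sigma$. For the choice $\nu=1/6$ in the simulations of DGLS, the bound is $0.8$.

**Assumption 5.** There are $\beta>0$ and $\tau\ge0$ such that each $m_u$ has Hölder $C^\beta$ norm $O(t^\tau)$ on $[-t,t]^u$ as $t\to\infty$.

***Remark.*** The components need not be square integrable. The functions $\cos x$, $\sin(x+y)$ and $\sin(xy)$ simulated by DGLS qualify for every $\beta$.

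### 4.2 Equivalent Kernel

**Definition 4.1.** Let $E$ be a convex body with $0$ in its interior. Its *passband* $\Lambda(E)$ is the closed convex hull of the vectors $\nabla p(0)/k$, where $k\ge1$ and $p$ is a real polynomial of degree at most $k$ in each variable with $|p|\le1$ on $E$.

Gradient sets of this kind appear in Baran (1992). The passband is symmetric, contains a neighbourhood of $0$, and is bounded by Bernstein's inequality. Put $\Lambda_u=\Lambda(D_u)$ and, for $1\le d\le\bar d$,
$$
\mathcal K_u(t)=(2\pi)^{-|u|}\int_{\Lambda_u}e^{i\omega\cdot t}\,d\omega,\qquad T_d=\Big(\log\frac n{K^d}\Big)^{1/\gamma},\qquad\kappa_d=\frac K{T_d}.
$$
For a contrast of order $d\geq1$, sum over its active sites to define
$$
k^0_\ell(y)=\sum_{(u,z)}\frac{\ell_u(z)}{f_u(z)}\,\kappa_d^d\,\mathcal K_u\big(\kappa_d(y_u-z)\big),\qquad
\Gamma(\ell)=\sum_{(u,z)}\frac{|\Lambda_u|}{(2\pi)^d}\,\frac{\ell_u(z)^2}{f_u(z)} .
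$$
For $d=0$, let $\eta=X_{\boldsymbol L_0}-E(X_{\boldsymbol L_0}|X_{\boldsymbol N})$ and $\Sigma_\eta=E\eta\eta^\top$. Put $k_\ell^0=\boldsymbol c^\top\Sigma_\eta^{-1}\eta$, $\Gamma(\ell)=\boldsymbol c^\top\Sigma_\eta^{-1}\boldsymbol c$ and $\kappa_0=1$.

**Theorem 4.1** [Equivalent Kernel]. *Let $\ell$ be a point contrast of order $d$. Under Assumptions 2–4,*
$$
\|k_\ell-k_\ell^0\|_n^2=o_P(\kappa_d^d),\qquad \|k_\ell\|_n^2=\{\Gamma(\ell)+o_P(1)\}\,\kappa_d^d .
$$

***Remark.*** For $d\ge1$, the result involves only the marginal laws of the active blocks. Each effect therefore has the variance it would have if the other components were known. The proof for $d\ge1$ also applies when the intercept and linear terms are omitted.

***Remark.*** For standardized Gaussian covariates, Bernstein's inequality gives $\Lambda_j=[-2^{-1/2},2^{-1/2}]$, which yields Example 1.1. For a pair with correlation $r$, we have $2\le|\Lambda_{ab}|\le2/(1-r^2)$. The upper bound is Bernstein's inequality on the two axes. The lower bound comes from polynomial approximations to $\sin(s(y_a\pm y_b))$. An uncorrelated pair thus contributes
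$$
\frac{\sigma^2K^2}{2\pi^2\,n\log(n/K^2)\,f_{ab}(x_a,x_b)}
$$
to the variance of $\widehat h(x)$ under homoskedasticity.

### 4.3 Consistency and Asymptotic Normality

**Theorem 4.2** [Rate and Normality]. *Let Assumptions 1–3 and 5 hold.*

*(a) For every bounded set $B$, with $\kappa=\kappa_{\bar d}$,*
$$
\int_B(\widehat h-h)^2\,dP=O_P\big(\kappa^{\bar d}/n+T_{\bar d}^{2\tau}\kappa^{-2\beta}\big).
$$

*(b) If $\beta\nu>1/2$ and $\ell$ satisfies Assumption 4, then*
$$
\frac{\ell(\widehat h)-\ell(h)}{\widehat s_\ell}\xrightarrow{d}N(0,1).
$$
*Under homoskedasticity, $n\widehat s_\ell^{\,2}/\kappa_d^d\xrightarrow{P}\sigma^2\Gamma(\ell)$. Finitely many such statistics are asymptotically independent if no two contrasts share an active site and at most one has order 0.*

***Remark.*** If $\tau=0$, the choice $K\asymp(\log n)^{1/\gamma}n^{1/(2\beta+\bar d)}$ in (a) gives the optimal rate $n^{-2\beta/(2\beta+\bar d)}$ of Stone (1982), with no logarithmic loss. Part (b) applies for suitable $K$ whenever $\beta>\bar d/2$. Theorems 4.1 and 4.2 hold with the same proofs for the power series space $\mathcal A_K$. They also hold for the refit after any selection step that finds the true specification with probability tending to one.

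**Theorem 4.3** [Failure of the Population Formula]. *Let Assumptions 1–3 hold.*

*(a) If $\ell$ has order $d\ge1$ and satisfies Assumption 4, then $\Omega(\ell)/\|k_\ell\|_n^2\xrightarrow{P}0$. Under the conditions of Theorem 4.2(b), therefore, $\sqrt{n/\Omega(\ell)}\,|\ell(\widehat h)-\ell(h)|\xrightarrow{P}\infty$.*

*(b) Let $\widehat\theta$ and $\widehat m_u\in\mathcal H_K^{\otimes u}$ be the fitted intercept and components. For fixed $z$, the conditional variances of $\widehat\theta$ and $\widehat m_u(z)$ exceed $e^K$ with probability tending to one.*

***Remark.*** By (a), the sample and population norms are not equivalent on $\mathcal V$. No theory based on Gram matrix convergence can therefore cover these designs. By (b), the decay of Hermite functions does not separate them statistically from the intercept. Components should be reported through contrasts.

### 4.4 Arbitrary Tails

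Firm characteristics often have heavy tails. With one covariate, the tails affect the bandwidth but not the validity of inference. Write $\operatorname{sinc}t=\sin t/t$.

**Theorem 4.4** [Distribution-Free Normality]. *Let $Q=1$, $\mathcal V=\mathcal H_K$ and $\ell(g)=g(x)$. Suppose only that the law of the i.i.d. covariates has a continuous positive density $f$ near $x$, that $K\to\infty$, and that $K\log n/n\to0$. Put $\kappa=f(x)\|k_\ell\|_n^2$. Then $\kappa\xrightarrow{P}\infty$, $\kappa/n\xrightarrow{P}0$, and*
$$
\Big\|k_\ell-\frac{\kappa}{f(x)}\operatorname{sinc}\big(\pi\kappa(\cdot-x)\big)\Big\|_n^2=o_P(\kappa).
$$
*Suppose also that Assumption 1 holds and that some $g_n\in\mathcal H_K$ is within $o_P(n^{-1/2})$ of $h$, uniformly on $\{x,X_1,\dots,X_n\}$. Then $(\widehat h(x)-h(x))/\widehat s_\ell\xrightarrow{d}N(0,1)$.*

## 5 Conclusion

With light-tailed unbounded covariates, Hermite series least squares is badly conditioned, yet at fixed points it acts as a kernel smoother. Robust $t$-statistics for levels and contrasts are valid, while the population variance formula is not.

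The results concern the least squares fit on a given specification. They do not establish selection consistency of the Specification LASSO or describe its penalized coefficients. We also leave open heavy tails in several dimensions, main effects that violate Assumption 4(a), and whether the bias condition $\beta\nu>1/2$ can be weakened.

## Appendix A. Technical Lemmas

Assumptions 2 and 3 are in force, except in Lemma A.7. We fix $\varepsilon\in(0,1/10)$. The positive constants $c,C$ may depend on $\varepsilon$ and change from line to line. We take $c<\nu$, so that $\exp(Kn^{-c})$ absorbs powers of $n$. "W.h.p." means with probability tending to one, and $P_n$ is the empirical measure.

For each $\delta>0$, Assumption 2 bounds $f$ between constant multiples of $\exp\{-(1\pm\delta)\|y\|_D^\gamma\}$. Hence all marginal densities are bounded and continuous. Also, for $1\le d\le\bar d$ and large $n$,
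$$
f\ge n^{c}K^d/n\ \text{ on }(1-\varepsilon)T_dD,\qquad f_u\le n^{-c}K^d/n\ \text{ outside }(1+\varepsilon)T_dD_u.\tag{A-1}
$$
W.h.p. the sample lies in $\mathcal C=[-\rho,\rho]^Q$, where $\rho$ is a large constant times $(\log n)^{1/\gamma}$.

We use five standard facts.

- **(F1)** Let $p$ be a polynomial of total degree $k$ on a convex body $E\subset\mathbb R^r$. If $|p|\le1$ outside a subset of relative volume $s\le1/2$, then $\sup_E|p|\le\exp(C_rks^{1/(2r)})$ (Brudnyi and Ganzburg, 1973).
- **(F2)** For $p$ of total degree $k$, $\sup_E|\nabla p|\le4k^2\sup_E|p|/\operatorname{width}(E)$ (Wilhelmsen, 1974).
- **(F3)** If $p$ has degree at most $k$ in each of $r$ variables and $a<1$, then $\sup_{[-a,a]^r}|p|\le C_{a,r}k^r\int_{[-1,1]^r}|p|$. This is Nikolskii's inequality for $p(\cos\theta)\sin\theta$, applied in each variable.
- **(F4)** In a class of sets of VC dimension $v<n$, w.h.p. every set that misses the sample has probability at most $Cv\log n/n$ (Blumer et al., 1989).
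- **(F5)** Let $\xi_i$ be i.i.d. vectors of dimension at most $n$, with $|\xi_i|^2\le M$ and $\|E\xi\xi^\top\|\le C$. If $M\log n/n\to0$, then $\|(P_n-P)\xi\xi^\top\|=o_P(1)$ (Tropp, 2012).

**Lemma A.1.** *For large $n$:*

*(a) Some polynomial $\varpi$ of degree at most $\varepsilon K$ satisfies $|w\varpi-1|\le e^{-K}$ on $[-\rho,\rho]$.*

*(b) Some linear map $J:\mathcal V\to\mathcal A_{(1+\varepsilon)K}$ satisfies $\sup_{\mathcal C}|g-Jg|\le e^{-K}\sup_{[-1,1]^Q}|g|$.*

***Proof.*** The Taylor polynomials of $w$ and $1/w$ of degree $2\lfloor\varepsilon K/3\rfloor$ have error at most $\exp(-cK\log n)$ on $[-\rho,\rho]$. This proves (a).

Let $\widetilde w$ be the Taylor polynomial of $w$. For $\psi\in\mathcal P_2+\mathcal H_K$ we have $\psi''=wq$ with $\deg q\le K+1$. Let $J_1\psi$ be the polynomial with second derivative $\widetilde wq$ and the same value and slope as $\psi$ at $0$. Put $M=\sup_{[-1,1]}|\psi''|$.

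The supremum of a polynomial of degree at most $2K$ grows from $[-1,1]$ to $[-\rho,\rho]$ by a factor of at most $(2\rho)^{2K}=\exp(o(K\log n))$. So $\psi-J_1\psi$ and its second derivative are at most $M\exp(-cK\log n)$ on $[-\rho,\rho]$. Applying (F2) twice to $J_1\psi$ then gives $M\le CK^4\sup_{[-1,1]}|\psi|$.

Consider operator norms from the supremum on $[-1,1]$ to the supremum on $[-\rho,\rho]$. We have shown that $J_1-I$ has norm at most $\exp(-cK\log n)$, and hence $I$ has norm $\exp(o(K\log n))$. Let $J$ apply $J_1$ in each coordinate. Since $J_1$ fixes $\mathcal P_2$, $J$ has the stated range. Every term in the expansion of $J-I$ contains a factor $J_1-I$, which proves (b). ∎

**Lemma A.2.** *W.h.p., every $g\in\mathcal A_{2K}$ with $\|g\|_n\le1$ satisfies the following.*

*(a) $|g|\le\exp(Kn^{-c})$ on $(1-\varepsilon)T_{\bar d}D$.*

*(b) If $\bar d=2$, and $j$ belongs to no pair and satisfies the condition in Assumption 4(a), then $|\partial_jg|\le\exp(Kn^{-c})$ for $y_j\in(1-\varepsilon)T_1D_j$.*

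***Proof.*** (a) The sets $\{|g|>\sqrt n\}$ miss the sample and belong to a class of VC dimension $O(K^{\bar d})$. By (F4) and (A-1), their relative volume in $(1-\varepsilon)T_{\bar d}D$ is at most $n^{-c}$. Apply (F1).

(b) Write $g=g_j(y_j)+g_{-j}(y_{-j})$ with $g_j(0)=0$. Use (a) with $\varepsilon/2$, then (F2), and integrate $\partial_jg$. This bounds $g_j$ by $\exp(Kn^{-c})$ on $(1-\varepsilon/2)T_2D_j$. Hence $g_{-j}$ obeys such a bound on $(1-\varepsilon/2)T_2D_{-j}$.

Partition $(1-\varepsilon)T_1D_j$ into intervals of length about $n^{-c'}/K$, with $c'$ small. Recall that $T_2/T_1\to\vartheta$. By Assumption 4(a), each interval can be multiplied by a unit cube in $(1-\varepsilon/2)T_2D_{-j}$ to form a box in $(1-\varepsilon/2)T_1D$. By (A-1), each box has probability at least $n^{c}/n$, so w.h.p. each contains an observation.

At these observations $|g_j|\le\sqrt n+\exp(Kn^{-c})$. The set where this bound fails has $O(K)$ components, each no longer than two intervals. Now apply (F1) and (F2). ∎

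Together, Lemmas A.1 and A.2 give, w.h.p.,
$$
\sup_{\mathcal C}|g-Jg|\le e^{-K/2}\|Jg\|_n\quad\text{for all }g\in\mathcal V.\tag{A-2}
$$
Upper bounds proved for $\mathcal A_{(1+\varepsilon)K}$ therefore carry over to $\mathcal V$.

Let $E\subset\mathbb R^r$ be a convex body with $0$ in its interior, and let $T$ be one of the $T_d$. Call a sequence of polynomials *tame on $TE$* if it has degree at most $(1+\varepsilon)K$ in each variable and is bounded by $\exp(Kn^{-c})$ on $(1-\varepsilon)TE$ for some $c>0$. By (F2), derivatives of a tame sequence are tame.

**Lemma A.3.** *Let $p$ be tame on $TE$, and put $\kappa=K/T$ and $s_E(\xi)=\max_{\omega\in\Lambda(E)}\omega\cdot\xi$. For fixed $\delta>0$ and $\xi\in\mathbb R^r$, uniformly for $z$ in bounded sets,*
$$
p(z)^2\le C\kappa^r\int_{|y-z|\le\delta}p^2+o(1),\qquad
|\partial_\xi p(z)|\le(1+4\varepsilon)\kappa\,s_E(\xi)\sup_{|y-z|\le\delta}|p|+o(1).
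$$

***Proof.*** Let $\psi(y)=\{1-|y-z|^2/(T\operatorname{diam}E)^2\}^m$ with $m=\lfloor Kn^{-c/2}\rfloor$. Then $\psi(z)=1$, $\nabla\psi(z)=0$, and $0\le\psi\le1$ on $TE$. On the part of $(1-\varepsilon)TE$ where $|y-z|>\delta$, the product $\psi p$ is smaller than any power of $1/n$.

For the first bound, apply (F3) to $(\psi p)^2$ on a cube centred at $z$ with side of order $T$. For the second, apply Definition 4.1 to $s\mapsto(\psi p)(z+(1-2\varepsilon)Ts)$. Its degree in each variable is at most $(1+\varepsilon+o(1))K$, and $(1+\varepsilon)/(1-2\varepsilon)<1+4\varepsilon$. ∎

Under a product measure on a cube, each $g\in\mathcal A_k$ has an orthogonal ANOVA decomposition $g=\sum_vg_v(y_v)$. Here $g_v=\prod_{j\in v}(I-E_j)\prod_{j\notin v}E_j\,g$, and $E_j$ averages over $y_j$. The term $g_v$ vanishes unless $v$ lies in a block or $v=\{l\}$ with $l\in\boldsymbol L_0$. In the latter case it is linear.

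The next lemma replaces the eigenvalue condition.

**Lemma A.4.** *For every bounded set $B$,*
$$
\sup_{g\in\mathcal A_{2K}}\frac{\int_Bg^2\,dP}{\|g\|_n^2}\le1+o_P(1).
$$

***Proof.*** Let $I_j=[-b-j,b+j]$ and $B_j=I_j^Q$, with $B\subset B_0$. Put $a=2b+4$, $\psi(s)=(1-s^2/a^2)^K$, and
$$
W_0(y)=\int_{I_1}\psi(y-s)\,ds\Big/\int_{-a}^a\psi .
$$
This polynomial lies in $[0,1]$ on $I_3$, tends to $1$ uniformly on $I_0$, and is at most $e^{-cK}$ on $I_3\setminus I_2$. Let $W(y)=\prod_jW_0(y_j)$ and $\mathcal Q(g)=\int_{B_3}Wg^2\,dy$.

Decompose $g$ under the product measure proportional to $W$ on $B_3$. Apply (F3) to $g_v^2\prod_{j\in v}W_0(y_j)$, which depends on at most $\bar d$ variables. This gives $\sup_{B_2}Wg^2\le CK^{\bar d}\mathcal Q(g)$. By (F5) in a $\mathcal Q$-orthonormal basis, uniformly in $g$,
$$
|(P_n-P)(1_{B_2}Wg^2)|\le o_P(1)\,\mathcal Q(g).
$$
Since $f$ is bounded below on $B_2$, Lemma A.2(a) gives $\mathcal Q(g)\le CP(1_{B_2}Wg^2)+o(1)\|g\|_n^2$ w.h.p. As $P_n(1_{B_2}Wg^2)\le\|g\|_n^2$, we obtain $P(1_{B_2}Wg^2)\le(1+o_P(1))\|g\|_n^2$. ∎

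**Lemma A.5.** *Fix a block $u$ of size $d$, a point $z\in\mathbb R^d$ and $\delta>0$, and put $\kappa=\kappa_d$. There is a bounded $F\in L^2(\mathbb R^d)$ with $\|F-\mathcal K_u\|_2+|F(0)-\mathcal K_u(0)|\le\delta$. There are also random $p_n\in\mathcal H_K^{\otimes u}$ with*
$$
\|p_n-F(\kappa(\cdot-z))\|_n^2=o_P(\kappa^{-d}),\qquad p_n(z)\xrightarrow{P}F(0),\qquad p_n(z')\xrightarrow{P}0\ \text{ for fixed }z'\ne z.
$$
*The same holds with $\mathcal P_K$ in place of $\mathcal H_K$.*

***Proof.*** *The target.* Let $\omega$ run over the points of $2a\mathbb Z^d$ in the interior of $(1-6\varepsilon)\Lambda_u$, and set
$$
F(t)=(a/\pi)^d\prod_j\operatorname{sinc}^2(at_j)\sum_\omega e^{i\omega\cdot t}.
$$
The Fourier transform of $F$ is a sum of tent functions from a partition of unity. It converges to $1_{\Lambda_u}$ in $L^1$ and $L^2$ as $\varepsilon,a\to0$. Fix $\varepsilon$ small, and then $a$ small.

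*The envelope.* For odd $m$, define
$$
\lambda_m(s)=\frac{\sin(m\arcsin(s/2\rho))}{ms/2\rho}.
$$
This is a polynomial of degree $m-1$, with $\lambda_m(0)=1$ and $|\lambda_m(s)|\le\min\{1,2\rho/(m|s|)\}$ for $|s|\le2\rho$. Take $m\sim2a\kappa\rho$ and $\chi(y)=\prod_j\lambda_m(y_j-z_j)^2$. For small $a$, its degree in each variable is at most $\varepsilon K$. Moreover $\chi(z+t/\kappa)\to\prod_j\operatorname{sinc}^2(at_j)$ locally uniformly.

*The waves.* Each $\omega$ equals $(1-6\varepsilon)\sum_r\mu_r\nabla q_r(0)/k_r$, a finite convex combination with $q_r,k_r$ as in Definition 4.1. By the Jacobi–Anger expansion, there are polynomials $E_s$ of degree at most $(1+\varepsilon)s$ with $\sup_{|x|\le1}|E_s(x)-e^{isx}|\to0$ as $s\to\infty$. Put $T_+=(1+\varepsilon)T_d$, $s_r=(1-6\varepsilon)\mu_r\kappa T_+/k_r$, and
$$
\mathcal E_\omega(y)=\prod_rE_{s_r}\big(q_r(y/T_+)\big)\exp\{-is_rq_r(z/T_+)\}.
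$$
Its degree in each variable is at most $(1+\varepsilon)^2(1-6\varepsilon)K\le(1-4\varepsilon)K$. It is eventually bounded by $2$ on $T_+D_u$. Also $\mathcal E_\omega(z+t/\kappa)\to e^{i\omega\cdot t}$ locally uniformly.

*The outer points.* The waves may be very large at the observations $X_{i,u}\notin T_+D_u$, which we call outer. We construct a factor that vanishes there.

Take $c$ from (A-1), and put $c_1=c/5$ and $r_n=n^{2c_1}/K$. A cube of radius $r_n$ contains at most $4n^{-c_1}$ outer points in expectation. For a fixed $M>2/c_1$, a union bound shows that w.h.p. no observation has $M$ other outer points within maximum-norm distance $r_n$. Greedy colouring then splits the outer points into $M$ classes, each with mutual distances greater than $r_n$.

Let $\Pi(y)=\prod_j\lambda_{m'}(y_j)^{M'}$ with $m'\sim Kn^{-c_1}$. For a large fixed $M'$, we have $|\Pi(y)|\le n^{-2}$ when $r_n<|y|_\infty\le2\rho$. For a class $\{y^i\}$, the matrix $(\Pi(y^i-y^j))$ is thus within $1/n$ of the identity in the row-sum norm. So there are $|b_i|\le2$ such that $1-\sum_ib_i\Pi(y-y^i)$ vanishes on the class.

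At most $2^d$ points of the class lie within $r_n$ of any $y$. Hence this polynomial is bounded by a constant on $[-\rho,\rho]^d$. It tends to $1$ uniformly on bounded sets, because the outer points move to infinity. The product $q$ of these $M$ polynomials has the same two properties, has degree $o(K)$, and vanishes at every outer point.

*Assembly.* Let $p_n=(a/\pi)^dq\chi\operatorname{Re}\sum_\omega\mathcal E_\omega$, which has degree less than $(1-2\varepsilon)K$ in each variable. Put $t=\kappa(y-z)$. At every observation and every fixed point, both $|p_n(y)|$ and $|F(t)|$ are at most $C\prod_j\min(1,t_j^{-2})$. Also $p_n(z+t/\kappa)\to F(t)$ locally uniformly. Since $f_u$ is bounded, the three claims follow from Markov's inequality. For the Hermite space, multiply by $\prod_{j\in u}(w\varpi)(y_j)$. ∎

For $F\in L^2(\mathbb R^u)$, write $F_{[u,z]}(y)=\kappa_{|u|}^{|u|/2}F(\kappa_{|u|}(y_u-z))$.

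**Lemma A.6.** *Let $F,F'$ be bounded and square integrable, let $(u,z)\ne(u',z')$, and let $g\in L^2(P)$. Then, in probability,*
$$
\|F_{[u,z]}\|_n^2\to f_u(z)\|F\|_2^2,\qquad\langle|F_{[u,z]}|,|F'_{[u',z']}|\rangle_n\to0,\qquad\langle|F_{[u,z]}|,|g|\rangle_n\to0 .
$$

***Proof.*** The first quantity has the stated limit in mean, and its variance is $O(K^{|u|}/n)$. For the other two, $L^2$ approximation reduces the claim to compactly supported $F,F'$ and bounded $g$. If $u=u'$, the supports are eventually disjoint. Otherwise the second mean is $O(\kappa_1^{(|u|+|u'|)/2-|u\cup u'|})=o(1)$. The third mean is $O(\kappa_1^{-1/2})$. ∎

**Lemma A.7.** *Let $\mu_n$ be finitely supported positive measures on $\mathbb R$. Suppose $\int\psi\,d\mu_n\to\int\psi\,dt$ for every continuous $\psi$ with $(1+t^2)\psi$ bounded. Let $K_n\le\#\operatorname{supp}\mu_n$, and let $F_n\in\mathcal P_{K_n}$ satisfy $F_n(0)=1$ and $\int F_np\,d\mu_n=p(0)$ for all $p\in\mathcal P_{K_n}$. Then $\int(F_n(t)-\operatorname{sinc}\pi t)^2\,d\mu_n\to0$.*

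***Proof.*** We have $\int F_n^2\,d\mu_n=1$, and $F_n$ is the unique minimizer of this integral over $p\in\mathcal P_{K_n}$ with $p(0)=1$. Its zeros $t_k$ are real. Otherwise a factor $|1-t/\zeta|^2$ could be replaced by the smaller $(1-t\operatorname{Re}\zeta^{-1})^2$.

For $\operatorname{Im}z>0$, put $R_n(z)=\int tF_n(t)(t-z)^{-1}d\mu_n$. Apply the reproducing property to $1$ and to $t(F_n(t)-F_n(z))/(t-z)$. This gives
$$
R_n(z)=1+z\int\frac{F_n(t)}{t-z}\,d\mu_n,\qquad F_n(z)R_n(z)=\int\frac{tF_n(t)^2}{t-z}\,d\mu_n .
$$
Consequently
$$
|R_n(z)-1|\le|z|\sqrt{\pi/\operatorname{Im}z}+o(1),\qquad|F_n(z)R_n(z)|\le|z|/\operatorname{Im}z.\tag{A-3}
$$

At $z=i/16$ these bounds give $|F_n(i/16)|\le2$ for large $n$, so $\sum_kt_k^{-2}\le C$. Write $F_n(z)=e^{b_nz}\prod_k(1-z/t_k)e^{z/t_k}$. The product is at most $e^{C|z|^2}$ in modulus and at least $1/2$ on a fixed real neighbourhood of $0$. Thus $\int F_n^2\,d\mu_n=1$ forces $b_n$ to be bounded.

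Every subsequence therefore has a further subsequence converging locally uniformly to a real entire function $F$, with $F(0)=1$ and $\int F^2\,dt\le1$. Cauchy–Schwarz on the tails shows that $\int F_n\psi\,d\mu_n\to\int F\psi\,dt$ for continuous $\psi=O(1/(1+|t|))$. In particular, $R_n(z)\to R(z)=1+z\int F(t)(t-z)^{-1}dt$.

Deforming the contour extends $R$ to an entire function with $R-R^*=2\pi izF$, where $R^*(z)=\overline{R(\bar z)}$. Consider $\Phi=RR^*=R^2-2\pi izFR$. By (A-3) and symmetry, $|\Phi(z)|\le C(1+|z|^2/|\operatorname{Im}z|)$. On $|z|=r$ we have $|z^2-r^2|=2r|\operatorname{Im}z|$. The maximum principle for $(z^2-r^2)\Phi$ thus gives $|\Phi|\le Cr$ on $|z|\le r/2$. Hence $\Phi$ is affine. It is nonnegative on $\mathbb R$ and $R(0)=1$, so $\Phi\equiv1$.

It follows that $R=e^{i\varphi}$ for a real entire function $\varphi(z)=\sum_{k\ge1}\varphi_kz^k$. By (A-3),
$$
\operatorname{Im}\varphi(re^{i\theta})\ge-\log\big(1+\sqrt{\pi r/\sin\theta}\big),\qquad 0<\theta<\pi .
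$$
Integrating against $k\sin\theta\pm\sin k\theta\ge0$ gives $k\varphi_1r\pm\varphi_kr^k\ge-C_k\log r$ for large $r$. So $\varphi_k=0$ for $k\ge2$.

Thus $\pi zF(z)=\sin\varphi_1z$, and $F(0)=1$ gives $\varphi_1=\pi$. Expanding the square in the claim now gives the limit $1-2+1=0$. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 4.1

Steps 1–3 treat $d\ge1$, with $\kappa=\kappa_d$. All the $\kappa_d$ with $d\ge1$ are of the same order.

*Step 1: limits are band-limited.* Fix a large cube $B=[-b,b]^Q$. Take any sequence of samples for which Lemma A.2 holds and the supremum in Lemma A.4 is at most $1+\varepsilon$. Take any $g=g_n\in\mathcal A_{(1+\varepsilon)K}$ with $\|g\|_n\le1$.

Decompose $g=\sum_vg_v$ under the uniform measure on $B$. Each $g_v$ is bounded in $L^2(B)$, because $f$ is bounded below on $B$. Each $g_v$ is also tame on $T_{\bar d}[-a,a]^v$ whenever $[-a,a]^Q\subset D$, because it is a signed sum of averages of $g$. Lemma A.3 therefore gives, for each multi-index $\boldsymbol m$,
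$$
|\partial^{\boldsymbol m}g_v|\le C_{\boldsymbol m}\,\kappa^{|\boldsymbol m|+|v|/2}\quad\text{on }[-b+1,b-1]^v.\tag{A-4}
$$
If $\ell_u\equiv0$, then $\ell$ annihilates every function of $y_u$. Together with (A-4), this yields
$$
\ell(g)=\sum_{(u,z)\text{ active}}\ell_u(z)g_u(z)+o(\kappa^{d/2}).\tag{A-5}
$$

By (A-4), we may pass to a subsequence along which $\kappa^{-d/2}g_u(z+t/\kappa)$ converges for each active site, locally uniformly with all derivatives. The limit $F^{u,z}$ is in $L^2$ by Fatou's lemma.

No block strictly contains an active block $u$. So with $\partial^u=\prod_{j\in u}\partial_j$, the function $\partial^ug=\partial^ug_u$ depends only on $y_u$. It is tame on $T_dD_u$, by Lemma A.2(a) and (F2) if $d=\bar d$, and by Lemma A.2(b) otherwise. Apply the second bound of Lemma A.3 $m$ times with $\delta=1/m$, and then (A-4). In the limit,
$$
\|\partial_\xi^m\partial^uF^{u,z}\|_\infty\le C\{(1+4\varepsilon)s_{D_u}(\xi)\}^m,
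$$
with $C$ independent of $m$.

Let $\psi$ be a test function supported where $\omega\cdot\xi>(1+4\varepsilon)s_{D_u}(\xi)$. Write $\psi=(\omega\cdot\xi)^m\cdot\psi/(\omega\cdot\xi)^m$ and let $m\to\infty$. The last display shows that the Fourier transform of $\partial^uF^{u,z}$ annihilates $\psi$. It is therefore supported in $(1+4\varepsilon)\Lambda_u$. So is the transform of $F^{u,z}$, since it lies in $L^2$ and $\prod_j\omega_j\ne0$ almost everywhere. By Cauchy–Schwarz,
$$
F^{u,z}(0)^2\le(1+4\varepsilon)^d(2\pi)^{-d}|\Lambda_u|\,\|F^{u,z}\|_2^2.\tag{A-6}
$$

*Step 2: the upper bound.* Let $f_u^B(y_u)=\int f1_B\,dy_{-u}$. Take continuous compactly supported functions $\zeta^{u,z}$, and put $\zeta=\sum_{(u,z)}\zeta^{u,z}_{[u,z]}$.

If $v\not\supset u$, then $\int_B|\zeta^{u,z}_{[u,z]}g_v|\,dP=O(\kappa^{-1/2})$. To see this, bound $f$ by a constant, integrate first over a coordinate in $u\setminus v$, and apply Cauchy–Schwarz. Cross terms in $\zeta^2$ vanish as in Lemma A.6. Hence
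$$
\int_B\zeta g\,dP\to\sum_{(u,z)}f_u^B(z)\langle\zeta^{u,z},F^{u,z}\rangle,\qquad
\int_B\zeta^2\,dP\to\sum_{(u,z)}f_u^B(z)\|\zeta^{u,z}\|_2^2 .
$$
Since $\int_Bg^2\,dP\le1+\varepsilon$, duality gives $\sum f_u^B(z)\|F^{u,z}\|_2^2\le1+\varepsilon$. Combining this with (A-5) and (A-6),
$$
\limsup\kappa^{-d}\ell(g)^2\le(1+\varepsilon)(1+4\varepsilon)^d\sum_{(u,z)}\frac{|\Lambda_u|\,\ell_u(z)^2}{(2\pi)^df_u^B(z)} .
$$
The sequences of samples and functions were arbitrary, so this bound holds uniformly in $g$, w.h.p. Transfer it to $\mathcal V$ by (A-2), and let $b\to\infty$ and $\varepsilon\to0$. By (1),
$$
\|k_\ell\|_n^2\le\{\Gamma(\ell)+o_P(1)\}\kappa^d.\tag{A-7}
$$

*Step 3: the kernel.* We have $\|\mathcal K_u\|_2^2=\mathcal K_u(0)=(2\pi)^{-d}|\Lambda_u|$. Lemma A.6 thus gives $\kappa^{-d}\|k_\ell^0\|_n^2\xrightarrow{P}\Gamma(\ell)$.

Take $p_n^{u,z}$ from Lemma A.5, and put $g=\kappa^d\sum_{(u,z)}\ell_u(z)p_n^{u,z}/f_u(z)\in\mathcal V$. By Lemmas A.5 and A.6, each of
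$$
\kappa^{-d/2}\|g-k_\ell^0\|_n,\qquad\kappa^{-d}\ell(g)-\Gamma(\ell),\qquad\kappa^{-d}\|g\|_n^2-\Gamma(\ell)
$$
is $O(\delta)+o_P(1)$. Using (A-7),
$$
\|k_\ell-g\|_n^2=\|k_\ell\|_n^2-2\ell(g)+\|g\|_n^2\le\{O(\delta)+o_P(1)\}\kappa^d .
$$
Letting $\delta\to0$ proves both claims.

*Step 4: order zero.* Let $H'$ be the hat matrix of all regressors other than $X_{\boldsymbol L_0}$. It depends only on the $X_{i,\boldsymbol N}$. Let $r_i$ be the residual of $X_{i,\boldsymbol L_0}$ from this regression. By Lemma A.1(a), the affine function $E(X_{\boldsymbol L_0}|X_{\boldsymbol N})$ is fitted with error $o_P(1)$ in $\|\cdot\|_n$.

Given the $X_{i,\boldsymbol N}$, the mean of $|H'\eta|^2$ is $\sum_iH'_{ii}E(|\eta_i|^2|X_{i,\boldsymbol N})$. This is $o_P(n)$, because $0\le H'_{ii}\le1$, $\operatorname{tr}H'=o(n)$ and $E|\eta|^2<\infty$. Hence $\|r-\eta\|_n=o_P(1)$.

By the Frisch–Waugh theorem, $k_\ell(X_i)=\boldsymbol c^\top(n^{-1}\sum_jr_jr_j^\top)^{-1}r_i$. The matrix $\Sigma_\eta$ is invertible because $X$ has a density. Both claims follow. ∎

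### B.2 Proof of Theorem 4.2

By Jackson's theorem and Lemma A.1(a), some $g^*\in\mathcal V$ satisfies
$$
\sup_{\mathcal C}|h-g^*|\le\delta_n:=C\rho^\tau(\rho/K)^\beta .
$$
By (A-4) and (A-2), for bounded $B$,
$$
\sup_{y\in B}\sup_{g\in\mathcal V}g(y)^2/\|g\|_n^2=O_P(\kappa_{\bar d}^{\bar d}).\tag{A-8}
$$

(a) The difference $\widehat h-g^*$ is the fit to $h-g^*$ plus the fit to the errors. W.h.p. the first has empirical norm at most $\delta_n$. By Lemma A.4 and (A-2), its $L^2(P)$ norm on $B$ is $O_P(\delta_n)$. By (A-8), the second has conditional variance $O_P(\kappa_{\bar d}^{\bar d}/n)$, uniformly on $B$. This proves (a).

(b) Now $\sqrt n\,\delta_n\to0$. Write
$$
\ell(\widehat h)-\ell(h)=\frac1n\sum_ik_\ell(X_i)e_i+\langle k_\ell,h-g^*\rangle_n+\ell(g^*-h).
$$
The last two terms are $o_P(\|k_\ell\|_n/\sqrt n)$.

Put $a_i=k_\ell(X_i)^2/(n\|k_\ell\|_n^2)$, so that $\sum_ia_i=1$. We have $\max_ik_\ell^0(X_i)^2=o_P(n\kappa_d^d)$. For $d\ge1$ this holds because $|k^0_\ell|\le C\kappa_d^d$, and for $d=0$ because $E|\eta|^2<\infty$. Theorem 4.1 then gives
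$$
\max_ia_i\xrightarrow{P}0,\qquad\lim_{b\to\infty}\limsup_n\Pr\Big(\sum_{|X_i|>b}a_i>\delta\Big)=0\quad\text{for all }\delta>0.\tag{A-9}
$$
The first property is Lyapunov's condition, conditionally on the covariates. So the leading term, divided by its conditional standard deviation, is asymptotically standard normal.

It remains to treat $\widehat s_\ell$. The weighted law of large numbers gives $\sum_ia_i\{e_i^2-E(e_i^2|X_i)\}\xrightarrow{P}0$. Let $H$ be the hat matrix. The residual vector differs from $e$ by $(I-H)(h-g^*)-He$. The first part has Euclidean norm at most $\sqrt n\,\delta_n\to0$. For the second,
$$
E\Big(\sum_ia_i(He)_i^2\,\Big|\,X_1,\dots,X_n\Big)\le C\sum_ia_iH_{ii}.
$$
By (A-8), $H_{ii}=o_P(1)$ uniformly over $|X_i|\le b$, and $H_{ii}\le1$ always. By (A-9), the right side is $o_P(1)$. Thus the ratio of $\widehat s_\ell^{\,2}$ to the conditional variance tends to one. This proves normality, and Theorem 4.1 gives the homoskedastic limit.

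For several contrasts, Theorem 4.1 and Lemma A.6 show that the conditional correlations tend to zero. The Cramér–Wold device completes the proof. ∎

### B.3 Proof of Theorem 4.3

(a) Let $g\in\mathcal V$ attain $\Omega(\ell)$, with $Eg(X)^2=1$. Fix $a>1/\nu$ and draw an auxiliary sample of size $N=\lceil K^a\rceil$. With probability at least $1/2$, we have $\|g\|_N^2\le2$.

Theorem 4.1 applies to $(N,K)$, because lowering $\nu$ to $1/a$ only weakens Assumption 4(a). Hence
$$
\Omega(\ell)\le(2+o(1))\,\Gamma(\ell)\,K^d\{(a-d)\log K\}^{-d/\gamma}.
$$
Since $T_d^\gamma\sim(1/\nu-d)\log K$, letting $a\to\infty$ gives $\Omega(\ell)=o(\kappa_d^d)$. Now apply Theorems 4.1 and 4.2.

(b) The function $g=1-\prod_{j\in u}(w\varpi)(y_j)$ belongs to $\mathcal V$. Its intercept is $1$, its $u$-component at $z$ is $-1+o(1)$, and $\|g\|_n\le3e^{-K}$ w.h.p. Formula (1) holds for any linear functional on $\mathcal V$. Both variances are therefore at least $ce^{2K}/n$. ∎

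### B.4 Proof of Theorem 4.4

*The size of $\kappa$.* The Hermite functions span a dense subspace of $C_0(\mathbb R)$. So for each $\delta>0$, some fixed finite combination $g$ has $g(x)=1$ and $Eg(X)^2\le\delta$. By (1), $\kappa\xrightarrow{P}\infty$.

For an upper bound, let $K'=\max(K,\lceil\sqrt n\rceil)$. Choose $I=[x-2a,x+2a]$ on which $f$ is bounded above and below. Let $p\in\mathcal P_{K'}$ satisfy $\|p1_I\|_n\le1$. The set $I\cap\{|p|>\sqrt n\}$ consists of $O(K')$ intervals without observations. W.h.p. its length is $O(K'\log n/n)=o(1)$, so (F1) gives $\sup_I|p|\le e^{o(K')}$.

For $|y-x|\le a/2$, put $\widetilde p(s)=p(s)\{1-(s-y)^2/(4a)^2\}^{K'}$ and $M=\max_I|\widetilde p|$. If $M>1$, the maximum is attained in $[x-a,x+a]$. By Bernstein's inequality, $|\widetilde p|\ge M/2$ on an interval of length $c/K'$. W.h.p. every such interval contains at least $c'n/K'$ observations. Thus $p(y)^2\le M^2\le CK'$. As $w$ is bounded above and below on $I$,
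$$
\sup_{|y-x|\le a/2}\ \sup_{g\in\mathcal H_K}g(y)^2/\|g\|_n^2=O_P(K')=o_P(n).\tag{A-10}
$$

*The kernel.* Let $\mu_n^0=\kappa\{nf(x)\}^{-1}\sum_i\delta_{\kappa(X_i-x)}$. By (A-10), we can choose $r_n$ with $nr_n\to\infty$ and $\kappa r_n\xrightarrow{P}0$. By Wellner (1978),
$$
\sup_{r\ge r_n}\Big|\frac{P_n(x,x+r]}{P(x,x+r]}-1\Big|\xrightarrow{P}0,
$$
and the same holds to the left of $x$. Hence $\mu_n^0$ converges to Lebesgue measure on bounded intervals. Also, w.h.p., $\mu_n^0[-t,t]\le Ct$ for all $t\ge1$.

Along almost surely convergent subsequences, $\mu_n^0$ therefore satisfies the hypothesis of Lemma A.7. So does $d\mu_n=w_n^2\,d\mu_n^0$, where $w_n(t)=w(x+t/\kappa)/w(x)$ is bounded and tends to $1$ locally uniformly. The polynomial
$$
F_n(t)=\frac{k_\ell(x+t/\kappa)}{w_n(t)\,k_\ell(x)}
$$
has $F_n(0)=1$. It reproduces the value at $0$ under $\mu_n$, because $k_\ell(x)=\kappa/f(x)$. Lemma A.7 gives $\int(w_nF_n-\operatorname{sinc}\pi t)^2\,d\mu_n^0\to0$, which is the stated approximation.

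*Normality.* In the notation of Section B.2, the approximation gives $\max_ia_i\xrightarrow{P}0$ and $\sum_{|X_i-x|>a/2}a_i\xrightarrow{P}0$. The proof of Theorem 4.2(b) now applies, with $g_n$ in place of $g^*$ and (A-10) in place of (A-8). ∎
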